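# GREEDY PROJECTION PURSUIT WITH COMPLETE BACKFITTING: EXACT EXPONENTS UNDER GAUSSIAN MEASURE

Claude

*Autonomous unpublished manuscript*

> Donoho and Johnstone showed that, under Gaussian measure on the plane, ridge functions in $n$ equally spaced directions approximate a function with $p$ derivatives and mild tails with squared error about $n^{-2p}$, instead of the general $n^{-p}$. They left open whether greedily chosen directions do as well. We answer in the negative for the algorithm that refits all ridge functions after every step.
>
> For noiseless $L^2$ approximation under standard Gaussian measure, we find the worst-case exponent of this algorithm in every dimension $d\ge2$, over functions with an integer number $p\ge1$ of derivatives in $L^s$, $2<s\le\infty$. It equals the optimal exponent if and only if $p\le(d-1)(1/2-1/s)$. In the plane, for bounded derivatives, the worst squared error is $n^{-3p/2-1/4+o(1)}$. On the planar angular smoothness classes it is $n^{-p+o(1)}$, so the whole reduction of dimensionality from 2 to 1.5 is lost. The planar lower bounds survive polynomially many deletions and joint descent steps. For the unmodified algorithm they also hold, along a subsequence, at a single function.

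*Key words and phrases.* Projection pursuit regression, backfitting, orthogonal greedy algorithm, rates of convergence, Hermite polynomials, angular smoothness.

## 1. Introduction

Projection pursuit regression [Friedman and Stuetzle (1981)] fits a function of $d$ variables by a sum of ridge functions $\sum_{i\le n}g_i(\theta_i\cdot x)$, finding the directions $\theta_i$ one at a time. Donoho and Johnstone (1989), hereafter DJ, identified classes of bivariate functions for which such sums converge unusually fast. Their directions, however, are equally spaced and fixed in advance. In their Section 9 they ask whether a greedy search does as well.

We study the search with complete backfitting. Let $\Phi$ be standard Gaussian measure on $\mathbb R^d$, with density $\phi$, and let $\|\cdot\|$ be the norm of $L^2(\Phi)$. A *direction* is a unit vector, taken up to sign. The best ridge fit to $f$ in direction $\theta$ is $P_\theta f=E[f(X)\mid\theta\cdot X]$. We call

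$$\operatorname{vis}(f)=\max_\theta\|P_\theta f\|$$

the *visibility* of $f$. For a finite set $\Theta$, let $\Pi_\Theta$ be the orthogonal projection onto the closed span of the ridge functions with directions in $\Theta$. This is the limit of backfitting [Halperin (1962)]. Greedy approximation (GA) is the recursion

$$r_0=f,\qquad \|P_{\theta_{t+1}}r_t\|=\operatorname{vis}(r_t),\qquad r_{t+1}=f-\Pi_{\{\theta_1,\dots,\theta_{t+1}\}}f. \tag{1.1}$$

An example suggests what can go wrong. Let $\psi$ be a smooth bump, and consider the ripple $\psi(x_1-R)\cos\omega x_2$ with $\omega$ large. It occupies a strip of small probability $\mu$, so its norm is about $\mu^{1/2}$. Averaging across its crests destroys it. Averaging along its crests mixes it with the bulk of the distribution and leaves a function of size about $\mu$. The ripple is therefore much larger than it looks, and a supply of faint plane waves can keep the search occupied elsewhere. Backfitting limits the damage, since in the plane any $n$ directions reproduce all polynomials of degree less than $n$. The rate of GA comes from the balance between these two effects.

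For an integer $p\ge1$, put

$$\|f\|_{p,s}=\max_{|\mathbf k|\le p}\|D^{\mathbf k}f\|_{L^s(\Phi)},\qquad \mathscr W_{p,s}=\{f:\|f\|_{p,s}\le1\}.$$

Let $\tau=(s-2)/(s-1)$, with $\tau=1$ for $s=\infty$, and define

$$\gamma_0=\frac{2p}{d-1},\qquad \gamma_1=\frac p{d-1}+\tau\Big(\frac p{2(d-1)}+\frac14\Big),\qquad \gamma_2=\tau\Big(\frac p{d-2}+\frac12\Big),$$

where $\gamma_2=\infty$ if $d=2$.

**THEOREM 1.1.** *Let $d\ge2$ and $p\ge1$ be integers, and let $2<s\le\infty$.*

(a) *However ties are broken in* (1.1),

$$\sup_{f\in\mathscr W_{p,s}}\|r_n\|^2=n^{-\gamma+o(1)},\qquad \gamma=\min(\gamma_0,\gamma_1,\gamma_2).$$

(b) *There are fixed sets $\Theta_n$ of at most $n$ directions for which*

$$\sup_{f\in\mathscr W_{p,s}}\|f-\Pi_{\Theta_n}f\|^2\le n^{-\gamma_0+o(1)}.$$

Part (a) is the main result, and (b) is its benchmark. No choice of directions improves on $\gamma_0$. Already on the unit ball, some functions with $p$ bounded derivatives lie at $L^1$ distance at least $cn^{-p/(d-1)}$ from all sums of $n$ ridge functions [Geuchen, Salanevich, Schavemaker and Voigtlaender (2024); the $L^2$ theory is due to Maiorov (1999)]. Table 1 shows the size of the gap.

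**TABLE 1.** *Worst-case exponents of the squared error for $p=4$.*

| $d$ | Optimal | GA, $s=\infty$ | GA, $s=4$ | GA, $s=3$ | GA, $s\downarrow2$ |
|---|---|---|---|---|---|
| 2 | 8 | 6.25 | 5.50 | 5.13 | 4 |
| 3 | 4 | 3.25 | 2.83 | 2.25 | 0 |
| 5 | 2 | 1.75 | 1.22 | 0.92 | 0 |
| 9 | 1 | 1.00 | 0.71 | 0.54 | 0 |

In the plane, let $\mathscr A_{pq}$ be DJ's space of functions with $p$ Cartesian and $q$ angular derivatives in $L^2(\Phi)$. For $p/2\le q\le p$, their Theorem 6.1 gives equally spaced directions a squared error of order $n^{-2q}$, up to logarithms, on its unit ball.

**COROLLARY 1.2.** *Let $d=2$ and $p/2\le q\le p$. The worst squared error of* GA *on the unit ball of $\mathscr A_{pq}$ is $n^{-p+o(1)}$, whatever the value of $q$.*

*Contents.* Section 2 collects tools. Section 3 bounds a residual in terms of its visibility, and Section 4 derives the upper bounds. Section 5 constructs matching examples. Section 6 extends the lower bound with exponent $\min(\gamma_0,\gamma_1)$ to procedures that revise their directions, and to a single function independent of $n$. Sections 7–9 give interpretation, cautions and connections to earlier work.

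*Notation.* Throughout the proofs $2<s\le\infty$, a small $\varepsilon>0$ is fixed, $L=n^\varepsilon$, and $n$ is large. The constants $c,C$ depend only on $d,p,s$. We write $x\lesssim y$ if $x\le L^Cy$ for large $n$, and $x\approx y$ if this holds both ways. Since $\varepsilon$ is arbitrary, such bounds determine exponents. A quantity is *negligible* if it is $O(n^{-B})$ for every $B$, uniformly in the objects under discussion. We write $x\doteq y$ if $x-y$, or its norm, is negligible. The angle between two directions lies in $[0,\pi/2]$. A *form* is a homogeneous polynomial.

## 2. Projections and Hermite expansions

Let $h_{\mathbf k}$ be the orthonormal product Hermite polynomials, and put $h_{m,\theta}(x)=H_m(\theta\cdot x)/\sqrt{m!}$. As in Section 2 of DJ,

$$h_{m,\theta}=\sum_{|\mathbf k|=m}\binom m{\mathbf k}^{1/2}\theta^{\mathbf k}h_{\mathbf k},\qquad \langle h_{m,\theta},h_{m,\zeta}\rangle=(\theta\cdot\zeta)^m, \tag{2.1}$$

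$$P_\theta f=\sum_m\langle f,h_{m,\theta}\rangle h_{m,\theta}. \tag{2.2}$$

Thus $P_\theta$ and $\Pi_\Theta$ act on each Hermite degree separately, and $\|P_\theta f\|$ is continuous in $\theta$. The coefficient $\langle f,h_{m,\theta}\rangle$ is a form of degree $m$ in $\theta$. It vanishes identically only if $f$ has no component of degree $m$. By (2.1), we may identify $h_{m,\theta}$ isometrically with the tensor $\theta^{\otimes m}$.

Let $Q_M$ be the projection onto polynomials of degree at most $M$. Differentiating the Hermite series gives, for $M\ge j$,

$$\|f-Q_Mf\|^2\le C_jM^{-j}\|f\|_{j,2}^2. \tag{2.3}$$

The generating function gives

$$e^{it\theta\cdot x}=e^{-t^2/2}\sum_m\frac{(it)^m}{\sqrt{m!}}\,h_{m,\theta}(x). \tag{2.4}$$

So the energy of a plane wave of frequency $t$ is distributed over the degrees by the Poisson law with mean $t^2$.

**LEMMA 2.1.** *Suppose that at most $n$ closed subspaces are given, and that unit vectors from different ones have negligible inner products. Then the projection onto their sum differs negligibly from the sum of their projections.*

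**PROOF.** Let $T$ be the summation map on their orthogonal direct sum. Then $T^*T\doteq I$, and the two operators are $T(T^*T)^{-1}T^*$ and $TT^*$. □

The next fact goes back to Newman and Rivlin (1976).

**LEMMA 2.2.** *If $m\le\Omega^2/L$, then on $[-1,1]$ the power $t^m$ is within $\eta=2e^{-L/2}$ of a polynomial of degree at most $\Omega$.*

**PROOF.** If $S_m$ is simple random walk, then $\cos^m\alpha=E\cos(S_m\alpha)$. Discard the event $|S_m|>\Omega$ and apply Hoeffding's inequality. □

**LEMMA 2.3.** *Let $\Omega\ge1$, and let $\Theta$ consist of at most $n$ directions with mutual angles at least $L/(3\Omega)$. There is a constant $C_\varepsilon$ such that, for $m\ge C_\varepsilon\Omega$ and $g=\sum_{\theta\in\Theta}c_\theta h_{m,\theta}$,*

$$\sum|c_\theta|\le2n\,e^{C_\varepsilon\Omega}\|g\|.$$

**PROOF.** Put $l=\lceil\Omega\rceil$, $j=\lceil1/\varepsilon\rceil$ and

$$F(\cos\alpha)=\Big(\frac{\sin l\alpha}{l\sin\alpha}\Big)^{2j}.$$

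This is an even polynomial of degree $D=2j(l-1)$. By the Chebyshev recurrence, its coefficients have absolute sum at most $3^D$. Also $F(1)=1$, while $|F(\theta\cdot\zeta)|\le(5/L)^{2j}\le1/(2n)$ for distinct $\theta,\zeta\in\Theta$.

Choose $\theta$ with $|c_\theta|$ largest, and let $I$ be the identity matrix. The tensor $\theta^{\otimes(m-2i)}\otimes I^{\otimes i}$ has norm $d^{i/2}$. Its inner product with $\zeta^{\otimes m}$ is $(\theta\cdot\zeta)^{m-2i}$ for unit $\zeta$. A combination $T$ of these tensors therefore satisfies

$$\|T\|\le(3d)^D,\qquad \langle T,\zeta^{\otimes m}\rangle=(\theta\cdot\zeta)^{m-D}F(\theta\cdot\zeta).$$

Pairing $T$ with $\sum c_\zeta\zeta^{\otimes m}$ gives $|c_\theta|/2\le(3d)^D\|g\|$. □

## 3. Visibility and smoothness

How large can the residual of a smooth function be when all its projections are small? The following lemma says that the ripple of the Introduction, spread over many directions, is the worst case.

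**LEMMA 3.1.** *Let $f\in\mathscr W_{p,s}$, and let $r$ satisfy $\langle r,f\rangle=\|r\|^2\ge n^{-\gamma_0}$. Suppose $r$ is orthogonal to all polynomials of degree less than $\ell$, where $\ell\ge0$. Then for some $\omega\ge1$ with $8\omega^2\ge\ell$,*

$$\|r\|^2\lesssim\omega^{-2p}\min\{1,\ \omega^{p+(d-1)/2}\operatorname{vis}(r)\}^\tau. \tag{3.1}$$

*In particular, $\omega$ is bounded by a fixed power of $n$.*

**PROOF.** Note that $\|r\|\le1$. Put $G=r\phi$, and let $B_\omega=\{\xi:|\xi|\le\omega\}$. Norms with subscripts in this proof refer to Lebesgue measure.

If $P_\theta r=g(\theta\cdot x)$, then $t\mapsto\hat G(t\theta)$ is the Fourier transform of $g$ times the univariate normal density. Plancherel's theorem gives $\int|\hat G(t\theta)|^2dt\le C\|P_\theta r\|^2$. In polar coordinates this yields

$$\|\hat G\|_{L^2(B_{2\omega})}\le C\omega^{(d-1)/2}\operatorname{vis}(r). \tag{3.2}$$

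Since $\hat G(\xi)=E[r(X)e^{-i\xi\cdot X}]$, formula (2.4) and the Poisson tail bound give

$$|\hat G(\xi)|\le e^{-c\ell}\qquad\text{if }|\xi|^2\le\ell/2. \tag{3.3}$$

Choose a real $\chi\in C_c^\infty$ whose translates $\chi_z$, $z\in\mathbb Z^d$, satisfy $\sum\chi_z^2=1$. Then

$$\|r\|^2=\sum_z\int(\chi_zG)(\chi_zf)\,dx.$$

Because $s>2$, Hölder's inequality shows that the terms with $|z|>(\log n)^{2/3}$ have negligible sum. For each remaining $z$, put $\mu=\phi(z)\le1$. On the support of $\chi_z$ we have $\phi=\mu n^{o(1)}$, so

$$\|\chi_zf\|_{H^p}\lesssim\mu^{-1/s},\qquad \|\chi_zG\|_{L^2}\lesssim\mu^{1/2}\|r\|. \tag{3.4}$$

Apply Parseval's identity to each term. Split the frequencies into the ball $B_L$, indexed by $\omega=L$, and the shells $B_\omega\setminus B_{\omega/2}$, $\omega=2L,4L,\dots$. By (3.4), the shells with $\omega>n^{\log n}$ contribute negligibly. There are only $n^{o(1)}$ other pairs $(z,\omega)$, so one of them satisfies

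$$\|r\|^2\lesssim\mu^{-1/s}\omega^{-p}\|\widehat{\chi_zG}\|_{L^2(B_\omega)}. \tag{3.5}$$

Combining (3.4) and (3.5), we get

$$\|r\|^2\lesssim\mu^{1-2/s}\omega^{-2p}. \tag{3.6}$$

As $\|r\|^2\ge n^{-\gamma_0}$, both $\omega$ and $1/\mu$ are bounded by fixed powers of $n$.

The integral of $|\hat\chi|$ outside $B_L$ is negligible. By Young's inequality, the last norm in (3.5) is thus at most $C\|\hat G\|_{L^2(B_{2\omega})}$ plus a negligible term. If $8\omega^2<\ell$, then $\ell>L^2$, and (3.3) would make $\|r\|$ negligible. Hence $8\omega^2\ge\ell$. Using (3.2) instead gives

$$\|r\|^2\lesssim\mu^{-1/s}\omega^{-p+(d-1)/2}\operatorname{vis}(r). \tag{3.7}$$

The first alternative in (3.1) follows from (3.6). For the second, multiply the $(1-\tau)$th power of (3.6) by the $\tau$th power of (3.7). The powers of $\mu$ cancel. □

## 4. Upper bounds

We first show that, for an arbitrary sequence of directions, most steps bring almost nothing new at low degrees. The determinant argument is adapted from DeVore, Petrova and Wojtaszczyk (2013). Its use for arbitrary sequences, together with a telescoping sum, follows Wenzel, Santin and Haasdonk (2023).

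**LEMMA 4.1.** *Let $\zeta_1,\dots,\zeta_k$, $k\le n$, be unit vectors. Suppose the polynomials of degree at most $\Omega$, restricted to these points, form a space of dimension $D$. Put $M=\lfloor\Omega^2/L\rfloor$. For all but at most $2D$ indices $i$, the quantity*

$$\max_{m\le M}\operatorname{dist}\big(h_{m,\zeta_i},\ \operatorname{span}\{h_{m,\zeta_j}:j<i\}\big)$$

*is negligible.*

**PROOF.** Contracting one tensor index with $\zeta_i$ does not increase norms. It sends $\zeta_i^{\otimes m}$ to $\zeta_i^{\otimes(m-1)}$, and $\zeta_j^{\otimes m}$ to a multiple of $\zeta_j^{\otimes(m-1)}$. So the maximum occurs at $m=M$.

Suppose $2D$ indices have squared distance greater than $n\sqrt\eta$, with $\eta$ as in Lemma 2.2. By Gram–Schmidt, their Gram matrix $((\zeta_i\cdot\zeta_j)^M)$ has determinant greater than $(n^2\eta)^D$. By Lemma 2.2, this matrix is within $n\eta$ in operator norm of one of rank at most $D$. Thus $D$ of its eigenvalues are at most $n\eta$, and the others are at most $n$. This is a contradiction. □

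**PROOF OF THE UPPER BOUND IN THEOREM 1.1(a).** We may assume $\|r_n\|^2\ge n^{-\gamma_0}$. The chosen directions are then distinct, since $P_{\theta_i}r_t=0$ for $i\le t$ while $\operatorname{vis}(r_t)>0$.

Let $\ell_t$ be the least degree of a nonzero form vanishing at $\theta_1,\dots,\theta_t$. It is nondecreasing in $t$, and $1\le\ell_t\le Ct^{1/(d-1)}$. For $d=2$ it equals $t$. By the remarks after (2.2), $r_t$ is orthogonal to all polynomials of degree less than $\ell_t$.

By the pigeonhole principle, there are an integer $\ell$ and an interval $I\subset[n/2,n)$ of at least $cn/\log n$ integers on which $\ell\le\ell_t<2\ell$. The directions $\theta_{t+1}$, $t\in I$, are zeros of one nonzero form of degree at most $2\ell$, the last direction costing one linear factor. Set

$$\Omega=\lfloor n/L\rfloor\quad(d=2),\qquad \Omega=\big\lfloor(n/L\ell)^{1/(d-2)}\big\rfloor\quad(d\ge3).$$

In both cases $\Omega\gtrsim n^{1/(d-1)}$.

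On the sphere, a polynomial of degree at most $\Omega$ is the sum of two forms, of degrees $\Omega$ and $\Omega-1$. Modulo multiples of the vanishing form, these span at most $C\ell\Omega^{d-2}$ dimensions. In the plane they span at most $2\Omega+1$. Lemma 4.1 therefore applies to the directions $\theta_{t+1}$, $t\in I$, with $D\le Cn/L=o(|I|)$.

It follows that $P_{\theta_{t+1}}Q_Mr_t\doteq0$ for at least half of the $t\in I$. For the high degrees, put $r_t'=r_t-Q_Mr_t$. Refitting does at least as well as fitting the new direction alone, so

$$\|P_{\theta_{t+1}}r_t'\|^2\le\|r_t'\|^2-\|r_{t+1}'\|^2.$$

The right sides sum to at most $\|f-Q_Mf\|^2\le CM^{-p}$. Hence some $t\in I$ has

$$\operatorname{vis}(r_t)=\|P_{\theta_{t+1}}r_t\|\lesssim\Omega^{-p}n^{-1/2}. \tag{4.1}$$

Apply Lemma 3.1 to this $r_t$, recall that $\|r_n\|\le\|r_t\|$, and put

$$\kappa=2p-\tau\big(p+(d-1)/2\big). \tag{4.2}$$

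Suppose first that $\kappa\le0$, and write $\omega_0=n^{1/(d-1)}$. By (3.1) and (4.1),

$$\|r_n\|^2\lesssim\omega^{-2p}\min\{1,(\omega/\omega_0)^{p+(d-1)/2}\}^\tau.$$

The right side is largest at $\omega=\omega_0$, where it equals $n^{-\gamma_0}$.

If $\kappa>0$, we use $8\omega^2\ge\ell$ to obtain

$$\|r_n\|^2\lesssim\ell^{-\kappa/2}\big(\Omega^{-p}n^{-1/2}\big)^\tau. \tag{4.3}$$

For $d=2$ we have $\ell\approx\Omega\approx n$, which gives $n^{-\gamma_1}$. For $d\ge3$, substitute $\Omega\approx(n/\ell)^{1/(d-2)}$. The bound is then monotone in $\ell$, so it suffices to check the endpoints. At $\ell=1$ it gives $n^{-\gamma_2}$, and at $\ell=Cn^{1/(d-1)}$ it gives $n^{-\gamma_1}$. □

**PROOF OF THEOREM 1.1(b).** Let $\Omega$ be the largest integer such that the polynomials of degree at most $\Omega$ on the sphere have dimension at most $n$. Let $\Theta_n=\{\theta_i\}$ be a Fekete set for this space, that is, a set maximizing the absolute interpolation determinant. Its Lagrange functions $w_i$ satisfy $|w_i|\le1$.

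The measure $\lambda=\delta_\theta-\sum w_i(\theta)\delta_{\theta_i}$ annihilates these polynomials. For $m\le M=\lfloor\Omega^2/L\rfloor$, Lemma 2.2 gives

$$\Big\|h_{m,\theta}-\sum w_i(\theta)h_{m,\theta_i}\Big\|^2=\iint(\zeta\cdot\zeta')^m\,d\lambda\,d\lambda\le(n+1)^2\eta.$$

So $r=Q_M(f-\Pi_{\Theta_n}f)$ has negligible visibility. As $\langle r,f\rangle=\|r\|^2$ and $\tau>0$, Lemma 3.1 rules out $\|r\|^2\ge n^{-\gamma_0}$. The degrees above $M$ add at most $CM^{-p}\lesssim n^{-\gamma_0}$. □

## 5. Decoys and hidden ripples

Our examples have the form $f=u+v$. Here $u$ is a sum of plane waves that attract the search, and $v$ is a ripple that the search overlooks. There are two designs, one for each endpoint in (4.3). Design I confines the directions to a small cap. Design II, for $d\ge3$, confines them to a hyperplane as well.

To control derivatives we use the Rudin–Shapiro signs $\sigma_j=\pm1$. They satisfy $|\sum_{j=0}^{J-1}\sigma_je^{ijt}|\le5\sqrt J$ for all $J$ and $t$ [Rudin (1959)]. For a multiindex, put $\sigma_{\mathbf j}=\prod\sigma_{j_i}$.

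### 5.1. *The decoys*

Let $\nu=d-1$ in Design I and $\nu=d-2$ in Design II. Put

$$J=\lceil(2n)^{1/\nu}\rceil,\qquad \Omega=JL^2,\qquad a=\Omega^{-p}n^{-1/2}/L.$$

For $\mathbf j\in\{0,\dots,J-1\}^\nu$ define

$$\xi_{\mathbf j}=\Omega e_1+L\sum_{i=1}^\nu j_ie_{i+1},\qquad u_{\mathbf j}=\sqrt2\,a\,\sigma_{\mathbf j}\sin(\xi_{\mathbf j}\cdot x),\qquad u=\sum u_{\mathbf j}.$$

The corresponding sum of exponentials factors into Rudin–Shapiro sums. Bernstein's inequality therefore gives $\|u\|_{p,\infty}\le Ca\sqrt n\,\Omega^p=C/L$.

There are at least $2n$ decoys $u_{\mathbf j}$. Each has mean zero and satisfies $\|u_{\mathbf j}\|\le a$ and $\|u_{\mathbf j}\|\doteq a$. Their directions $\eta_{\mathbf j}=\xi_{\mathbf j}/|\xi_{\mathbf j}|$ lie within $C/L$ of $e_1$. The mutual angles are at least $10\delta$, where $\delta=L/(20\Omega)$.

By (2.4), each decoy has negligible energy below degree $\Omega^2/2$. On the degrees from $\Omega^2/2$ upward, (2.1) gives the operator bound

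$$\|P_\theta P_\zeta\|\le(\cos\delta)^{\Omega^2/2}\le e^{-cL^2}\qquad\text{if }\angle(\theta,\zeta)\ge\delta. \tag{5.1}$$

Call a set $\Theta$ of at most $n$ directions *captive* if there is an injection $\theta\mapsto\mathbf j(\theta)$ with

$$\|P_\theta u_{\mathbf j(\theta)}\|\ge0.8a\qquad\text{for all }\theta\in\Theta.$$

The empty set is captive. By (5.1), each member of a captive set is within $\delta$ of its decoy direction. So the members lie within $C/L$ of $e_1$ and have mutual angles at least $8\delta$. In particular, Lemma 2.3 applies to them.

**LEMMA 5.1.** *Let $\Theta$ be captive, and put $w=u-\Pi_\Theta u$.*

(i) $\|\Pi_\Theta u\|^2\doteq\sum_{\theta\in\Theta}\|P_\theta u_{\mathbf j(\theta)}\|^2$.

(ii) $\operatorname{vis}(w)\doteq a$ *and* $\|w\|^2\ge na^2/2$.

(iii) *If $|\Theta|<n$ and $\|P_\zeta w\|\ge0.85a$, then $\Theta\cup\{\zeta\}$ is captive, and $\|P_\zeta u_{\mathbf j(\zeta)}\|\doteq\|P_\zeta w\|$.*

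**PROOF.** By (5.1) and Lemma 2.1,

$$\Pi_\Theta u\doteq\sum_{\theta\in\Theta}P_\theta u\doteq\sum_{\theta\in\Theta}P_\theta u_{\mathbf j(\theta)}.$$

The last terms have negligible inner products, which gives (i).

Hence $w\doteq\sum w_{\mathbf j}$, where $w_{\mathbf j}=u_{\mathbf j}-P_\theta u_{\mathbf j}$ for a used index $\mathbf j=\mathbf j(\theta)$, and $w_{\mathbf j}=u_{\mathbf j}$ otherwise. These terms also have negligible inner products. A used index has $\|w_{\mathbf j}\|\le0.6a$, and at least $n$ indices are unused.

For any $\zeta$, (5.1) gives $P_\zeta w\doteq P_\zeta w_{\mathbf j}$, where $\eta_{\mathbf j}$ is a decoy direction nearest to $\zeta$. These facts prove (ii). Under the hypothesis of (iii) the nearest index must be unused, and we assign it to $\zeta$. □

### 5.2. *The ripple*

Let $K=\lceil\sqrt\Omega\,\rceil$ in Design I and $K=1$ in Design II. Put $\omega=KL^2$ and $N=K^{d-1}$. Define $\mu$, $R$ and $b$ by

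$$\mu^{1-1/s}=a\,\omega^p\sqrt N,\qquad e^{-R^2/2}=\mu,\qquad b=\omega^{-p}\mu^{-1/s}/L. \tag{5.2}$$

The orders of magnitude are

$$\begin{aligned}
\text{I:}&\quad \Omega\approx\omega^2\approx n^{1/(d-1)},& a\,\omega^p\sqrt N&\approx\Omega^{-p/2}n^{-1/4};\\
\text{II:}&\quad \Omega\approx n^{1/(d-2)},\ \ \omega\approx1,& a\,\omega^p\sqrt N&\approx\Omega^{-p}n^{-1/2}.
\end{aligned} \tag{5.3}$$

For small $\varepsilon$, therefore, $R>0$ is well defined and has order $\sqrt{\log n}$.

Fix a nonzero $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$, and put $\Psi(x)=\psi(x_{d-1}-R)$. With $\mathbf j\in\{0,\dots,K-1\}^{d-1}$, define

$$\xi'_{\mathbf j}=\omega e_d+L\sum_{i=1}^{d-1}j_ie_i,\qquad v=\frac b{\sqrt N}\,\Psi(x)\sum_{\mathbf j}\sigma_{\mathbf j}\cos(\xi'_{\mathbf j}\cdot x).$$

**LEMMA 5.2.** (i) $\|v\|_{p,s}\to0$.

(ii) $\|v\|^2\gtrsim n^{-\gamma_1}$ *in Design* I, *and* $\|v\|^2\gtrsim n^{-\gamma_2}$ *in Design* II.

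(iii) $\operatorname{vis}(v)\le n^{o(1)}a/L$.

**PROOF.** (i) The support of $\Psi$ has probability $\mu n^{o(1)}$. The derivatives of $v$ up to order $p$ are bounded by $Cb\omega^p$, by the argument used for $u$. So $\|v\|_{p,s}\le n^{o(1)}/L$.

(ii) The Fourier transform of $\Psi^2\phi$ decays faster than any power, uniformly in $R$. The frequencies $\pm\xi'_{\mathbf j}$ are $L$-separated. Hence

$$\|v\|^2\doteq\tfrac12b^2\|\Psi\|^2\approx\omega^{-2p}\mu^{1-2/s}=\omega^{-2p}\big(a\,\omega^p\sqrt N\big)^\tau.$$

Now use (5.3).

(iii) Fix $\theta$, and let $Z$ be standard Gaussian on $\theta^\perp$. Then

$$E[\Psi(X)e^{i\xi\cdot X}\mid\theta\cdot X=t]=e^{it\xi\cdot\theta}E[\Psi(t\theta+Z)e^{i\xi\cdot Z}].$$

If $\xi$ has distance at least $L/5$ from the line $\mathbb R\theta$, integration by parts in $Z$ makes this negligible, uniformly in $t$. The vectors $\xi'_{\mathbf j}$ have length at least $\omega$ and mutual angles at least $L/(2\omega)$. So at most one of them is closer to the line than $L/5$.

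If there is such a vector, then $\theta$ is within $C/L$ of $e_d$. Its term contributes at most $bN^{-1/2}\|P_\theta\Psi\|$. Let $Y,Y'$ be jointly normal and standard, with correlation $\rho=\theta_{d-1}^2=o(1)$. Then

$$\|P_\theta\Psi\|^2=E[\psi(Y-R)\psi(Y'-R)]\le P(Y+Y'\ge2R-2)\le e^{-(R-1)^2/(1+\rho)}=\mu^2n^{o(1)}.$$

Finally, $b\mu N^{-1/2}=a/L$ by (5.2). □

Low visibility does not by itself protect the ripple, because a joint fit can use cancellation between nearby directions. The choice $\omega^2\ge\Omega L^4$ in Design I prevents this.

**LEMMA 5.3.** *In Design* I, *$v$ has negligible energy outside the degrees $[\omega^2/2,3\omega^2]$. For every captive $\Theta$ we have $\Pi_\Theta v\doteq0$ and, with $w=u-\Pi_\Theta u$,*

$$\|w+v\|^2\doteq\|w\|^2+\|v\|^2\ge na^2/2+\|v\|^2\gtrsim n^{-\gamma_0}+n^{-\gamma_1}. \tag{5.4}$$

**PROOF.** Write $\Psi e^{i\xi'_{\mathbf j}\cdot x}=F(x_1,\dots,x_{d-1})e^{i\omega x_d}$. For each $j$ we have $\|F\|_{j,\infty}\le C_j(\omega/L)^j$. By (2.3), $F$ has negligible energy above degree $\omega^2/2$. Applying (2.4) to the other factor, we find that $v\doteq\tilde v$, the projection of $v$ onto the span of those $h_{\mathbf k}$ with

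$$k_1+\dots+k_{d-1}\le\omega^2/2\le k_d\le2\omega^2.$$

This proves the first assertion.

Each $\theta\in\Theta$ has $|\theta_d|\le1/8$. By (2.1), the projection of $h_{m,\theta}$ onto the same span has squared norm at most

$$P\{\operatorname{Bin}(m,\theta_d^2)\ge m/2\}\le2^m|\theta_d|^m\le4^{-m}.$$

For $m\ge\omega^2/2$ and $g=\sum c_\theta h_{m,\theta}$, Lemma 2.3 now gives

$$|\langle\tilde v,g\rangle|\le2n\,e^{C_\varepsilon\Omega}2^{-m}\|\tilde v\|\,\|g\|.$$

The factor is negligible, because $m\ge\Omega L^4/2$. So $\Pi_\Theta v\doteq0$.

Since $3\omega^2<\Omega^2/2$, the functions $v$ and $w$ occupy disjoint degrees up to negligible terms. Thus (5.4) follows from Lemmas 5.1 and 5.2 and from $na^2\approx n^{-\gamma_0}$. □

### 5.3. *The course of the search*

**PROOF OF THE LOWER BOUND IN THEOREM 1.1(a).** In both designs, $f=u+v$ belongs to $\mathscr W_{p,s}$ for large $n$.

*Design* I. Suppose the current set $\Theta$ is captive and $|\Theta|<n$. By Lemma 5.3 the residual is $r\doteq w+v$. By Lemma 5.2(iii), uniformly in $\zeta$,

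$$\|P_\zeta r\|=\|P_\zeta w\|+o(a). \tag{5.5}$$

By Lemma 5.1, every $\zeta$ with $\|P_\zeta r\|\ge0.9\operatorname{vis}(r)$ therefore keeps the set captive. By induction the first $n$ directions form a captive set. Then (5.4) gives $\|r_n\|^2\gtrsim n^{-\gamma_0}+n^{-\gamma_1}$.

*Design* II. Here $d\ge3$ and $v=b\Psi\cos\omega x_d$. Replace $\cos\omega x_d$ by

$$y(x_d)=\cos\omega x_d-e^{-\omega^2/2}.$$

The change in $v$ is negligible in $\|\cdot\|_{p,\infty}$, so Lemma 5.2 still holds. The orthonormal Hermite coefficients of $y$ satisfy $y_0=y_1=0$ and $y_l^2\le e^{-\omega^2}\omega^{2l}/l!$. In particular, $v$ is orthogonal to all functions of $x'=(x_1,\dots,x_{d-1})$.

We show by induction that the chosen set $\Theta$ is captive and lies in $e_d^\perp$. If it does, then $r=w+v$ exactly, and $w$ is a function of $x'$ with mean zero. Let $\zeta$ be the next direction. Since (5.5) holds, the set stays captive. So $\zeta$ is within $C/L$ of $e_1$, and $|\zeta_{d-1}|,|\zeta_d|\le2^{-3/2}$.

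Write $\zeta=(1-\zeta_d^2)^{1/2}\zeta'+\zeta_de_d$, with $\zeta'$ a unit vector in $e_d^\perp$. By (2.1),

$$\langle w,h_{m,\zeta}\rangle=(1-\zeta_d^2)^{m/2}\langle w,h_{m,\zeta'}\rangle.$$

As $w$ has mean zero and $P_{\zeta'}w=P_{\zeta'}r$, it follows that

$$\|P_\zeta w\|\le(1-\zeta_d^2/2)\operatorname{vis}(r).$$

The Hermite coefficients of $\Psi$ have modulus at most 1. Using (2.1) and $\binom{j+l}l\le2^{j+l}$, we obtain

$$\|P_\zeta v\|\le b\sum_{j\ge0,\ l\ge2}|y_l|\,|\sqrt2\zeta_{d-1}|^j|\sqrt2\zeta_d|^l\le16b\,\zeta_d^2\sum_{l\ge2}2^{-l}|y_l|\le16b\,e^{-\omega^2/4}\zeta_d^2.$$

The last step is the Cauchy–Schwarz inequality. Adding the two bounds gives

$$\operatorname{vis}(r)=\|P_\zeta r\|\le\operatorname{vis}(r)-\zeta_d^2\big\{\operatorname{vis}(r)/2-16b\,e^{-\omega^2/4}\big\}.$$

The expression in braces is $a/2+o(a)>0$. Hence $\zeta_d=0$, which completes the induction. Finally, $v\perp w$, so $\|r_n\|^2\ge\|v\|^2\gtrsim n^{-\gamma_2}$. □

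**PROOF OF COROLLARY 1.2.** Unless $r_n=0$, the $n$ directions are distinct and reproduce all degrees below $n$. So $\|r_n\|^2\le Cn^{-p}$ by (2.3).

Conversely, the $p$th angular derivative of $f$ is bounded by $C(1+|x|)^p\sum_{|\mathbf k|\le p}|D^{\mathbf k}f|$. By Hölder's inequality, the unit ball of $\mathscr A_{pq}$ contains a multiple of $\mathscr W_{p,s}$ for every $s>2$. Apply Theorem 1.1 and let $s\downarrow2$, so that $\gamma\to p$. □

## 6. Revised directions and individual functions

Two objections might be raised to these examples. Practical algorithms revise earlier directions [Friedman (1985)], and our function changes with $n$. Design I answers both. Write $\gamma_*=\min(\gamma_0,\gamma_1)$, which equals $\gamma$ in the plane.

*Revising the directions.* Consider procedures that start from the empty set, never hold more than $n$ directions, and use the following moves in any order:

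1. Insert a maximizer of $\|P_\theta(f-\Pi_\Theta f)\|$.
2. Delete any direction.
3. Move all directions simultaneously along continuous paths on which $\|f-\Pi_\Theta f\|$ never exceeds its value at the start of the move.

**THEOREM 6.1.** *Let $d,p,s$ be as in Theorem* 1.1, *and fix $\beta>\gamma_*$ and $B<\infty$. For every large $n$ there is an $f\in\mathscr W_{p,s}$ on which every such procedure with at most $n^B$ moves ends with $\|f-\Pi_\Theta f\|^2\ge n^{-\beta}$.*

**PROOF.** Take $f$ from Design I, with $\varepsilon$ small. For a captive set, define the deficit

$$\Lambda=\sum_{\theta\in\Theta}\big(a^2-\|P_\theta u_{\mathbf j(\theta)}\|^2\big),$$

a sum of nonnegative terms. By Lemmas 5.1(i) and 5.3,

$$\|f-\Pi_\Theta f\|^2\doteq\|f\|^2-|\Theta|a^2+\Lambda. \tag{6.1}$$

We claim that a move from a captive set with $\Lambda\le a^2/10$ leads to a captive set and raises $\Lambda$ at most negligibly. For a deletion this is clear.

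An inserted direction $\zeta$ keeps the set captive, by (5.5). Let $\mathbf j=\mathbf j(\zeta)$. Lemma 5.3, applied to singletons, gives $P_\zeta v\doteq0$ and $P_{\eta_{\mathbf j}}v\doteq0$. Comparing $\zeta$ with its competitor $\eta_{\mathbf j}$ shows that $\|P_\zeta u_{\mathbf j}\|\doteq a$.

During a continuous move, keep the assignment of decoys fixed. The set is captive up to and including the first time that a term of $\Lambda$ reaches $0.36a^2$. Throughout that period, (6.1) allows $\Lambda$ only a negligible increase. So no such time occurs, and the claim follows.

Starting from $\Lambda=0$, the set is therefore still captive after $n^B$ moves. Apply (5.4). □

As in Corollary 1.2, the theorem also holds on the unit ball of the planar space $\mathscr A_{pq}$, for every $\beta>p$.

*A single function.* Let $C_b^\infty$ be the set of smooth functions all of whose derivatives are bounded. Let $\mathscr X_{p,s}$ be its completion under $\|\cdot\|_{p,s}$. For $s<\infty$ this is the whole Gaussian Sobolev space.

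**THEOREM 6.2.** *Let $d,p,s$ be as in Theorem* 1.1. *For all $f$ in a dense $G_\delta$ subset of $\mathscr X_{p,s}$, every run of* GA *satisfies*

$$\limsup_{n\to\infty}n^\beta\|r_n\|^2=\infty\qquad\text{for all }\beta>\gamma_*.$$

*For $d=2$ and $p/2\le q\le p$, the same holds in $\mathscr A_{pq}$ with $p$ in place of $\gamma_*$.*

**PROOF.** The idea is to add Design I to a given smooth function, with the decoys placed beside the first direction that GA will choose. Once that direction is fitted, the smooth function cannot interfere there.

(1) *Fixing the first direction.* Let $f_1\in C_b^\infty$ be nonconstant, and let $g=P_{\theta^*}f_1$ attain $\operatorname{vis}(f_1)$. Then $g\in C_b^\infty$ is nonconstant, and

$$\|P_\theta g\|^2\le\|g\|^2-\operatorname{Var}(g)\sin^2\angle(\theta,\theta^*).$$

For each $\lambda>0$, the function $f_0=f_1+\lambda g$ therefore satisfies

$$\|P_\theta f_0\|\le\|P_{\theta^*}f_0\|-c_0\,\angle(\theta,\theta^*)^2 \tag{6.2}$$

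for some $c_0>0$. Such functions are dense in $\mathscr X_{p,s}$. Fix one of them.

Put $\rho=L^{-1/(2d)}$, and rotate coordinates so that $\angle(e_1,\theta^*)=\rho/2$. A rotation changes $\|\cdot\|_{p,s}$ by a bounded factor only. With $u,v$ from Design I, consider any

$$f=f_0+u+v+e,\qquad \|e\|\le a/n. \tag{6.3}$$

Since $\operatorname{vis}(u+v+e)=O(a)$, (6.2) gives $\angle(\theta_1,\theta^*)=O(\sqrt a)=o(\rho)$.

We claim that for $1\le t\le n$ the chosen set has the form $\Theta=\Theta'\cup S$. Here $\Theta'$ is captive, $\theta_1\in S$, and the points of $S$ are at angle at least $\rho/3$ from each other and from $e_1$. This holds for $t=1$.

(2) *The residual.* Assume the claim at time $t$. Then $|S|\le C\rho^{1-d}\le C\sqrt L$, and $S$ is at angle at least $\rho/4$ from $\Theta'$. Let $m\ge\omega^2/2$, $\zeta\in S$ and $g\in\operatorname{span}\{h_{m,\theta}:\theta\in\Theta'\}$. Lemma 2.3 gives

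$$|\langle g,h_{m,\zeta}\rangle|\le2n\,e^{C_\varepsilon\Omega-m\rho^2/32}\|g\|.$$

The factor is negligible, since $m\rho^2\ge\Omega L^3/2$. By (2.1), the inner products of $h_{m,\zeta}$ for distinct $\zeta\in S$ are negligible too. On these degrees, Lemma 2.1 thus gives

$$\Pi_\Theta\doteq\Pi_{\Theta'}+\sum_{\zeta\in S}P_\zeta.$$

Now $P_\zeta u\doteq0$ for $\zeta\in S$, and $\Pi_{\Theta'}v\doteq0$. Also $|S|\operatorname{vis}(v)=o(a)$ by Lemma 5.2(iii). Consequently, in norm,

$$r_t=z+w+v+o(a),\qquad z=f_0-\Pi_\Theta f_0,\quad w=u-\Pi_{\Theta'}u. \tag{6.4}$$

By (2.3), $f_0$, and hence $z$, has negligible energy above degree $M_0=\lfloor1/(10\rho)\rfloor$. The function $w+v$ has negligible energy up to that degree. So, uniformly in $\zeta$,

$$\|P_\zeta r_t\|=\big(\|P_\zeta z\|^2+\|P_\zeta w\|^2\big)^{1/2}+o(a). \tag{6.5}$$

In particular, $\operatorname{vis}(r_t)\ge V-o(a)$, where $V=\max\{\operatorname{vis}(z),a\}$.

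(3) *The next direction.* Let $t<n$ and $\zeta=\theta_{t+1}$. If $\zeta$ is farther than $\rho$ from every member of $\Theta$, including $\theta_1$, then it is farther than $\rho/3$ from $e_1$. In that case it joins $S$.

Otherwise $\angle(\zeta,\theta)\le\rho$ for some $\theta\in\Theta$. Along a great circle through $\theta$ and $\zeta$, the vector $(\langle z,h_{m,\cdot}\rangle)_{m\le M_0}$ is a trigonometric polynomial of degree at most $M_0$. Its length is at most $V$, and it vanishes at $\theta$. Bernstein's inequality gives $\|P_\zeta z\|\le V/10+o(a)$. By (6.5),

$$\|P_\zeta w\|\ge0.9V-o(a)\ge0.85a.$$

So $\zeta$ joins $\Theta'$, by Lemma 5.1(iii). This proves the claim.

(4) *Conclusion.* At time $n$, (6.4) and the separation of degrees give $\|r_n\|\ge\|w+v\|-o(a)$. By (5.4), $\|r_n\|^2\gtrsim n^{-\gamma_*}$ for every run on every function (6.3).

For $\beta>\gamma_*$ and an integer $n_0$, consider the set of $f$ for which there is an $n\ge n_0$ such that all runs have $\|r_n\|^2\ge n^{-\beta}$. Since $\|u+v\|_{p,s}\to0$, we have shown that its interior is dense. Intersect these interiors over $n_0$ and rational $\beta$, and apply Baire's theorem.

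In $\mathscr A_{pq}$ the polynomials are dense, and by truncation so is $C_b^\infty$. Given $\beta>p$, choose $s>2$ with $\gamma_*<\beta$. Then $u+v\to0$ in $\mathscr A_{pq}$ as well, and the same argument applies. □

## 7. Formal interpretation

*When the greedy search is optimal.* With $\kappa$ as in (4.2), we have $\gamma_0-\gamma_1=\kappa/(2d-2)$. If $\kappa\le0$, then also $\gamma_2>\tau(p/(d-1)+1/2)\ge\gamma_0$. Thus GA has the optimal exponent exactly when $\kappa\le0$, that is, when

$$p\le(d-1)\Big(\frac12-\frac1s\Big).$$

In the plane this fails for every integer $p\ge1$.

*Effective dimensionality.* DJ charge $nM$ coefficients for $n$ ridge polynomials of degree $M$. Truncating at degree $M$ adds at most $CM^{-p}$ to the squared error. An error $n^{-\gamma}$ is therefore balanced by $M=n^{\gamma/p}$, and it then equals $(nM)^{-p/d^*}$ with $d^*=1+p/\gamma$. In the plane this accounting gives the following values of $d^*$.

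| Class | Equally spaced | GA |
|---|---|---|
| $\mathscr A_{pq}$, $p/2\le q\le p$ | $1+p/(2q)$ | $2$ |
| $\mathscr W_{p,\infty}$ | $3/2$ | $1+4p/(6p+1)$ |

For fixed directions, any moment beyond the second yields the full improvement. GA recovers it only in part as $s$ grows. Even with bounded derivatives, its effective dimensionality tends to $5/3$ as $p\to\infty$.

## 8. Cautionary notes

*Exact maximization.* The exponent $\gamma_2$ relies on the directions staying exactly in a hyperplane. The exponent $\gamma_*$ does not. Section 4 and the Design I argument of Section 5.3 need only $\|P_{\theta_{t+1}}r_t\|\ge0.9\operatorname{vis}(r_t)$. Suppose this freedom is used to keep the directions in general position, so that $\ell_t\ge ct^{1/(d-1)}$. Then only one endpoint occurs in (4.3), and the worst-case exponent is exactly $\gamma_*$.

*Other algorithms.* We have not treated the search without refitting, or a search that scores each candidate by the error after refitting. Theorem 6.1 is a lower bound only.

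*The setting.* The results concern noiseless approximation, and they determine rates only up to factors $n^{o(1)}$. The ripples lie at distance of order $\sqrt{\log n}$ from the origin, so the examples use the unbounded support of $\Phi$.

## 9. Further and related work

*Extensions.* We do not know the exponent of GA on radial functions, or on functions supported in a fixed ball. Nor do we know whether a single function can exhibit the exponent $\gamma_2$ when $\gamma_2<\gamma_*$.

*Greedy algorithms.* Jones (1987) proved the convergence of projection pursuit without refitting. GA is the orthogonal greedy algorithm with ridge subspaces in place of single atoms. For general dictionaries, and targets in their convex hull, squared error of order $1/n$ is due to Jones (1992) for a relaxed algorithm and to DeVore and Temlyakov (1996) for the orthogonal one. Barron, Cohen, Dahmen and DeVore (2008) treat wider classes of targets. Siegel and Xu (2022) and Li and Siegel (2024) obtain faster rates for compact dictionaries, matching the entropy of the convex hull. The slow-convergence examples of DeVore and Temlyakov, and those of Klusowski and Siegel (2023) for matching pursuit, use dictionaries built for the purpose. Here the dictionary and the smoothness class are prescribed, and only the target is constructed.

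*Ridge functions on the ball.* The closest positive result is that of Maiorov, Oskolkov and Temlyakov (2002). For Lebesgue measure on the ball, they show that greedy ridge approximation is as efficient as polynomial approximation, provided the polynomial errors do not decrease too rapidly. Under Gaussian measure, well-placed ridge functions can do better than polynomials, as DJ found. Theorem 1.1 measures how much of that advantage the search (1.1) retains.
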